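\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{theorem}
\theorembodyfont{\rmfamily}

\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}

\renewcommand{\IEEEQED}{\IEEEQEDopen}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\RH}{\mathcal{RH}_{\infty}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Limits of Linear Retrofit Control\\ with Finitely Many Stability Trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far the constraint on retrofit controllers can be relaxed by experiment.
A retrofit controller keeps a network stable for every environment with which the network was stable beforehand.
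It is known that such a controller must leave the interconnection transfer matrix of its subsystem unchanged.
We suppose instead that the network has been found stable with each of $N$ local controllers, and we ask which further controllers this record certifies.
All systems are finite-dimensional, linear, time-invariant, and in continuous time, and the subsystem is strictly proper.
If the environment may have $2N+2$ more states than some environment consistent with the record, then no untested interconnection transfer matrix is certified.
If its order is known to be at most $\nu$, then, for a fixed subsystem, $O(\nu)$ suitable trials certify an infinite-dimensional family of controllers.
We find the exact limit for $\nu\geq4$ and for stable subsystems with square nondegenerate actuation and sensing channels and an interconnection channel of relative degree at least two.
A bounded finite-dimensional family of Youla parameters can then be certified by finitely many locally stabilizing trials if and only if its first $\lfloor\nu/2\rfloor$ moments and its first $\lfloor\nu/2\rfloor$ Markov parameters take finitely many values.
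An infinite family needs at least $(\nu-1)/2$ such trials.
\end{abstract}

\section{Introduction}

The operator of one part of a large network usually has a good model of that part and knows little about the rest, which is called the environment.
Retrofit control~\cite{Ishizaki2018,Ishizaki2019,Modularity} makes local design possible in this situation by using a single fact about the environment: the network is stable before the new controller is installed.

Sasahara, Ishizaki, and Imura~\cite{Source} determined exactly what this fact permits, extending a result of~\cite{Modularity} to unstable subsystems.
A linear controller is safe only if it leaves the transfer matrix between the interconnection signals unchanged.
The requirement is severe.
If the subsystem has neither redundant sensors nor redundant actuators, only the zero controller meets it.

An operator often knows more than one such fact.
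The network may have run under several generations of local controllers, or further controllers may have been tried during commissioning.
It is natural to expect that many successful trials justify a new controller, at least one that lies between those already tried.
This paper examines that expectation.

Three lines of work are related.
First, extreme point theorems deduce robust stability from finitely many tests.
A first-order compensator stabilizes an interval plant if it stabilizes sixteen extreme plants~\cite{Barmish1992}.
For higher orders the corresponding theorem uses segments of plants~\cite{Chapellat1989}, and the directions along which the endpoints of a segment always suffice are characterized in~\cite{Rantzer1992}.
In our problem the environment takes the role of the compensator, and the tested plants need not belong to the family to be certified.
Second, simultaneous stabilization asks whether finitely many plants have a common stabilizing compensator~\cite{Blondel1994,Cui2024}.
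We ask which other plants \emph{every} such compensator stabilizes.
Third, controllers can be validated from a known stability margin~\cite{Vinnicombe1993} or from measured signals~\cite{Dehghani2009,Waarde2020,Peregudin2026}.
We keep the kind of information used in retrofit control, so that a trial reports only that the network is stable.

Our aim is to find how far such trials can improve on the characterization in~\cite{Source}.
Without a bound on the order of the environment, they cannot improve on it: a certified controller must reproduce the interconnection transfer matrix of a tested one.
With an order bound $\nu$, equality of transfer matrices can be relaxed to agreement of about $\nu/2$ Taylor coefficients at zero frequency and at infinite frequency.
Under Assumption~\ref{assum:reg} below and for $\nu\geq4$, the number is exactly $\lfloor\nu/2\rfloor$, and the number of trials needed to achieve this relaxation grows linearly in $\nu$.
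To our knowledge, neither the obstruction to all finite test sets nor the matching test sets for every order have appeared before.

The proofs borrow several known ideas.
Stabilization is viewed as avoidance of values, as in~\cite{Blondel1994}.
The lower bound iterates the classical root-locus calculation for a lightly damped mode, and in one case it starts from the all-pass function used to prove the small-gain theorem~\cite{Zhou1996}.
The upper bound rescales a degenerating sequence of rational functions, in the manner of~\cite{Zalcman1975,Kiwi2015}.

Sec.~\ref{sec:pre} collects notation and an elementary estimate.
Sec.~\ref{sec:review} recalls retrofit control and states our questions.
Sec.~\ref{sec:cha} proves the restrictions that every finite record obeys, and Sec.~\ref{sec:con} constructs records that attain them.
Sec.~\ref{sec:conc} concludes the paper.

\section{Mathematical Preliminaries}
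\label{sec:pre}

{\it Notation:}
The imaginary unit is $\jj$.
Transfer matrices are real and rational, and $\RH$ is the set of proper stable ones, with norm $\|\cdot\|_\infty$.
The order of a transfer matrix is its McMillan degree.
Zeros and poles are counted with multiplicity.
For $F\neq0$, let $\ord_0F$ be the integer $\kappa$ for which $s^{-\kappa}F(s)$ has a finite nonzero limit at $s=0$, and let $\ord_\infty F:=\ord_0F(1/s)$.
Both are $+\infty$ for $F=0$.
The moments of $F\in\RH$ are the Taylor coefficients of $F(s)$ at $s=0$, and its Markov parameters are those of $F(1/s)$.
In both lists the constant term counts as the first.
We put
\[
 \psi(s):=\frac{s}{s+1},\quad W(s):=\psi(s)\psi(1/s)=\frac{s}{(s+1)^2}.
\]
The first $k$ moments and the first $k$ Markov parameters of $F\in\RH$ vanish if and only if $W^{-k}F\in\RH$.

{\it Feedback Interconnection:}
Let two systems have state matrices $A_1,A_2$ and proper transfer matrices $F_1,F_2$, with $F_1$ strictly proper.
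Their positive feedback interconnection has the characteristic polynomial
\begin{equation}\label{eq:char}
 \det(sI-A_1)\det(sI-A_2)\det(I-F_1F_2).
\end{equation}

{\it Asymptotic Gain Curve:}
Let $R\neq0$ be a scalar rational function of order at most $D$, where $D\geq1$.
We call its finite zeros and poles \emph{nodes}; there are at most $2D$ of them.
Write $R(s)=g\prod_\zeta(s-\zeta)^{\sigma_\zeta}$, where $\sigma_\zeta=1$ for a zero and $\sigma_\zeta=-1$ for a pole.
For $\omega>0$, define
\begin{equation}\label{eq:T}
 T(r):=|g|\prod_\zeta\max\{r,|\zeta-\jj\omega|\}^{\sigma_\zeta}.
\end{equation}
This is a straight-line Bode plot centered at $\jj\omega$.
The function $\log T$ is continuous and piecewise linear in $\log r$.
Its slope is the number of zeros minus the number of poles in $|s-\jj\omega|<r$, and hence
\begin{equation}\label{eq:lip}
 T(r)/T(r')\leq(r'/r)^D\quad\text{for }0<r\leq r'.
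\end{equation}

\begin{lem}\label{lem:gain}
Suppose that $|R(s)|\leq\mu$ for all real $s>0$.
Then $T(\omega)\leq c_1\mu$.
Moreover, $|R(s)|\leq c_2\mu$ whenever $|s-\jj\omega|\leq3\omega$ and $s$ has distance at least $\delta\omega$ from every node.
Here $c_1$ depends only on $D$, and $c_2$ only on $D$ and $\delta>0$.
\end{lem}
\begin{IEEEproof}
For such a point $s$, every ratio $|s-\zeta|/\max\{\omega,|\zeta-\jj\omega|\}$ lies between $\min\{1/2,\delta/6\}$ and $4$.
This is seen by treating $|\zeta-\jj\omega|\geq6\omega$ and $|\zeta-\jj\omega|<6\omega$ separately.
Thus $|R(s)|/T(\omega)$ lies between two positive constants that depend only on $D$ and $\delta$.
For $\delta=1/(5D)$, the real interval $[\omega,2\omega]$ contains such a point.
This gives the first claim, and the second follows from it.
\end{IEEEproof}

\section{Review of Retrofit Control and Problem Formulation}
\label{sec:review}

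\subsection{Retrofit Controllers}

As in~\cite{Source}, the subsystem of interest is
\begin{equation}\label{eq:G}
 G:\quad \dot x=Ax+Lv+Bu,\quad w=\Gamma x,\quad y=Cx,
\end{equation}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^q$, and $y\in\mathbb{R}^p$.
Its transfer matrices are $G_{wv},G_{wu},G_{yv},G_{yu}$, and $A$ may be unstable.
The controller $u=Ky$ and the environment $v=\ol Gw$ are proper transfer matrices, realized minimally.
The pair $(K,\ol G)$ is \emph{stable} if the state matrix of the whole network is Hurwitz.
This is the usual internal stability when~\eqref{eq:G} is stabilizable and detectable.

The local loop of $G$ and $K$ has the interconnection transfer matrix
\[
 M_K:=G_{wv}+G_{wu}(I-KG_{yu})^{-1}KG_{yv}.
\]
Let $\pi_K$ be the characteristic polynomial of this loop, and let $\ol A$ be the state matrix of $\ol G$.
By~\eqref{eq:char}, the network has the characteristic polynomial
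\begin{equation}\label{eq:net}
 \pi_K\det(sI-\ol A)\det(I-M_K\ol G).
\end{equation}

A controller $K$ is a \emph{retrofit controller} if $(K,\ol G)$ is stable whenever $(0,\ol G)$ is.
The following result is our starting point, although our proofs do not use it.

\begin{prop}[{\cite[Theorem~1]{Source}}]\label{prop:source}
Let $\tilde G_{yu}$ be the transfer matrix from $u$ to $y$ when the environment is the central element of a Youla parameterization for $G_{wv}$, and put $\tilde Q:=(I-K\tilde G_{yu})^{-1}K$.
Then $K$ is a retrofit controller exactly when $\tilde Q\in\RH$ and $G_{wu}\tilde QG_{yv}=0$.
\end{prop}

\subsection{Records of Stability Trials}

We replace the single stability premise by finitely many.

\begin{defin}
A \emph{record} is a finite set of controllers $\mathcal K=\{K_1,\ldots,K_N\}$ with $K_1=0$.
An environment $\ol G$ is \emph{consistent} with $\mathcal K$ if every pair $(K_i,\ol G)$ is stable.
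For $\nu\in\{0,1,\ldots,\infty\}$, the record \emph{certifies} $K$ \emph{at order} $\nu$ if $(K,\ol G)$ is stable for every consistent $\ol G$ of order at most $\nu$.
\end{defin}

Retrofit controllers are those certified by $\{0\}$ at order $\infty$.

A small example shows that interpolation between trials can fail.
Consider
\begin{equation}\label{eq:ex}
 \dot x_1=-x_1+v,\quad \dot x_2=x_1-x_2+u,
\end{equation}
with $y=x_1$ and $w=x_2$, so that $M_K=(1+K)/(s+1)^2$.
Take $\ol G=-(s^2+s+1)/(s^2+1)$ and a static gain $K=t-1$.
The characteristic polynomial is
\[
 s^4+2s^3+(2+t)s^2+(2+t)s+1+t,
\]
and its third Hurwitz determinant is $t^2$.
The network is therefore stable for every $K>-2$ except $K=-1$.
This example defeats static trials in that range only, and it leaves open what dynamic trials can achieve.

\subsection{Objective of this Paper}

We address three questions.
\begin{itemize}
\item[Q1:] Which controllers does a record certify when the order of the environment is unrestricted?
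\item[Q2:] How much of the retrofit constraint can a record remove when the order is at most $\nu$?
\item[Q3:] How many trials does this take?
\end{itemize}

\section{Characterization of Certified Controllers}
\label{sec:cha}

This section answers Q1 and gives the lower bounds for Q2 and Q3.
The plan is to add a few states to a consistent environment so that it still passes every trial but fails with the new controller.

\subsection{Scalar Destabilizing Environments}

A \emph{fraction of degree $m$} is a pair $(b,d)$ of real polynomials, not necessarily coprime, with $d$ monic of degree $m$ and $\deg b\leq m$.
It \emph{stabilizes} a strictly proper scalar $h\in\RH$ if $d-bh$ has no zero in the closed right half-plane.

\begin{prop}\label{prop:witness}
Let $h,h_1,\ldots,h_N\in\RH$ be scalar and strictly proper, with $h_i\neq h$ for all $i$.
Fix $\star\in\{0,\infty\}$ and put $k_i:=\ord_\star(h_i-h)$.
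There is a fraction that stabilizes every $h_i$ but not $h$, and that has
\begin{enumerate}
\item[(a)] degree $2\ell$, if all $k_i$ belong to a set of integers $\kappa_1<\cdots<\kappa_\ell$ with $\ell\geq2$ and $\kappa_2=\kappa_1+1$;
\item[(b)] degree $3$, if $\star=0$ and all $k_i$ are zero.
\end{enumerate}
\end{prop}

To prove this, fix $\omega>0$ and call $d(\jj\omega)/b(\jj\omega)\in\mathbb C\cup\{\infty\}$ the \emph{position} of the fraction.
It is well defined if the fraction stabilizes $h_1$.
A fraction with position $h(\jj\omega)$ does not stabilize $h$.
The next lemma moves the position across a disc at the cost of two states.

\begin{lem}\label{lem:step}
Let a fraction of degree $m$ stabilize every $h_i$ and have position $f\neq0$.
Let $\mathcal D$ be a closed disc, or a closed half-plane together with $\infty$, that contains $f$ and none of the points $h_i(\jj\omega)$.
Then, for every finite $f'\in\mathcal D\setminus\{f\}$, some fraction of degree $m+2$ stabilizes every $h_i$ and has position $f'$.
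\end{lem}
\begin{IEEEproof}
Let $(b,d)$ be the given fraction.
The M\"obius map $\Phi(z):=z/(1-z/f)$, which is the identity if $f=\infty$, sends $f$ to $\infty$.
The complement of $\Phi(\mathcal D)$ is therefore an open disc or an open half-plane.
It contains $\phi_i:=\Phi(h_i(\jj\omega))$ and does not contain the finite point $\phi':=\Phi(f')$.
By convexity, there is $\gamma\in\mathbb C$ with $\im[\gamma(\phi'-\phi_i)]>0$ for all $i$.

Choose real polynomials $\alpha,\beta$ of degree at most one with $\alpha(\jj\omega)=\gamma$ and $\beta(\jj\omega)=\gamma\phi'$.
For $\delta>0$, put
\[
 d':=(s^2+\omega^2+\delta\beta)d,\quad
 b':=(s^2+\omega^2+\delta\beta)b+\delta\alpha d.
\]
Then
\begin{equation}\label{eq:pert}
 d'-b'h_i=(s^2+\omega^2+\delta\beta)(d-bh_i)-\delta\alpha dh_i.
\end{equation}
Multiplying by the monic Hurwitz denominator of $h_i$ gives a monic polynomial whose degree does not depend on $\delta$.
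At $\delta=0$, its roots lie in the open left half-plane, except for simple roots at $\pm\jj\omega$.
Since $dh_i/(d-bh_i)=\phi_i$ at $\jj\omega$, the root at $\jj\omega$ has derivative
\[
 -\frac{\gamma(\phi'-\phi_i)}{2\jj\omega}
\]
with respect to $\delta$.
The real part is negative, so $(b',d')$ stabilizes every $h_i$ for small $\delta$.
Finally, at $s=\jj\omega$ we have
$d'-b'f'=\delta\gamma[\phi'(d-bf')-df']=0$.
\end{IEEEproof}

It remains to reach $h(\jj\omega)$ through a short chain of discs.
Near zero frequency and near infinite frequency, real coefficients force the obstacles $h_i(\jj\omega)$ into a few nearly collinear groups.
One disc passes each group.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:witness}]
In case (b), put $\ell=1$ and $\kappa_1=0$.
For small $\ep>0$, let $\omega=\ep$ if $\star=0$, and $\omega=1/\ep$ if $\star=\infty$.
In either case
\[
 \xi_i:=h_i(\jj\omega)-h(\jj\omega)=a_i(\jj\ep)^{k_i}+O(\ep^{k_i+1})
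\]
with real $a_i\neq0$.
Let $\theta_r=\jj$ if $\kappa_r$ is even, and $\theta_r=1$ if it is odd.
Then
\begin{equation}\label{eq:flat}
 \re(\xi_i/\theta_r)=O(\ep^{\kappa_r+1})\quad\text{if }k_i\geq\kappa_r.
\end{equation}
Put $t_{r-1}:=\ep^{\kappa_r-1/2}$ for $1\leq r\leq\ell$, put $t_\ell:=0$, and define
\[
 f_r:=h(\jj\omega)+(1+\jj)t_r,\quad 0\leq r\leq\ell.
\]
These points are distinct.
For $r<\ell$ and small $\ep$ they are nonzero, because either $h=0$ or $|h(\jj\omega)|$ is comparable to an integer power of $\ep$.

Let $\mathcal D_r$ be the closed disc with radius $\rho_r:=t_{r-1}-t_r$ and center $f_r+\rho_r\theta_r$.
It contains $f_{r-1}$ and $f_r$.
We claim that it contains no $h_i(\jj\omega)$ when $\ep$ is small.
Suppose that $h_i(\jj\omega)\in\mathcal D_r$, and put $\varrho:=\re(\xi_i/\theta_r)$.
Then $|\xi_i-(1+\jj)t_r|^2\leq2\rho_r(\varrho-t_r)$.
This implies
\begin{equation}\label{eq:disc}
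 t_r\leq\varrho,\qquad
 |\xi_i|^2\leq4\rho_r\varrho+4t_r^2\leq4t_{r-1}\varrho.
\end{equation}
There are three possibilities.
\begin{itemize}
\item If $k_i>\kappa_r$, then $r<\ell$ and $|\xi_i|=O(\ep^{\kappa_{r+1}})=o(t_r)$. This contradicts $t_r\leq\varrho$.
\item If $k_i<\kappa_r$, then $|\xi_i|/t_{r-1}\to\infty$. However,~\eqref{eq:disc} gives $|\xi_i|\leq4t_{r-1}$.
\item If $k_i=\kappa_r$, then~\eqref{eq:flat} and~\eqref{eq:disc} give $|\xi_i|^2=O(\ep^{2\kappa_r+1/2})$. This contradicts $a_i\neq0$.
\end{itemize}
The claim follows.

In case (a), we have $t_1=\ep^{\kappa_1+1/2}$.
By~\eqref{eq:flat}, the half-plane
$\{h(\jj\omega)+\xi:\re(\xi/\theta_1)\geq t_1\}$
contains no $h_i(\jj\omega)$, and it contains $f_1$.
Fix a small $\ep$ and start from the fraction $(0,1)$, whose position is $\infty$.
Apply Lemma~\ref{lem:step} with this half-plane, and then with $\mathcal D_2,\ldots,\mathcal D_\ell$.
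The result has degree $2\ell$ and position $f_\ell=h(\jj\omega)$.

In case (b), $|f_0|\to\infty$ and $\arg f_0\to\pi/4$.
Choose $\lambda>0$ with $2\arctan(\omega/\lambda)=\arg f_0$.
The all-pass fraction $((\lambda-s)/|f_0|,\,s+\lambda)$ has position $f_0$.
By the small-gain theorem, it stabilizes every $h_i$ when $\ep$ is small.
One application of Lemma~\ref{lem:step} with $\mathcal D_1$ gives degree three and position $h(\jj\omega)$.
\end{IEEEproof}

The failure can be made exponential.
In the last step, take $\beta(\jj\omega)=\gamma\phi'-\jj\eta$ with a small $\eta>0$.
The critical roots of~\eqref{eq:pert} still move to the left for every $h_i$, while those for $h$ move to the right.

\subsection{Necessary Conditions for Certification}

Our first main result holds for every subsystem~\eqref{eq:G} and every choice of trials.

\begin{theorem}\label{thm:lower}
Let a record with $N$ members have a consistent environment of order $\nu_0$, and let it certify $K$ at a finite order $\nu\geq\nu_0$.
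Put $k:=\lfloor(\nu-\nu_0)/2\rfloor$.
\begin{enumerate}
\item[(a)] If $\nu\geq\nu_0+2N+2$, then $M_K=M_{K_i}$ for some $i$.
\item[(b)] If $\nu\geq\nu_0+4$, then $\ord_\infty(M_K-M_{K_i})\geq k+2$ for some $i$.
\item[(c)] If $\nu\geq\nu_0+3$ and none of $M_K,M_{K_1},\ldots,M_{K_N}$ has a pole at the origin, then $\ord_0(M_K-M_{K_i})\geq k$ for some $i$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\ol G_0$ be consistent and of order $\nu_0$.
Adding a small multiple of $I$ to its state matrix preserves both properties, so we may assume that it has no pole at the origin.
Since $K$ is certified, $(K,\ol G_0)$ is stable.
Consider the transfer matrices from a signal added to $v$ to the signal $w$,
\[
 H:=(I-M_K\ol G_0)^{-1}M_K,\quad H_i:=(I-M_{K_i}\ol G_0)^{-1}M_{K_i}.
\]
They are stable and strictly proper, and
\[
 H_i-H=(I+H_i\ol G_0)(M_{K_i}-M_K)(I+\ol G_0H).
\]
The outer factors have inverses $I-M_{K_i}\ol G_0$ and $I-\ol G_0M_K$.
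These factors and their inverses are finite at $\infty$, and in case (c) also at $0$.
Take $\star=\infty$ in (a) and (b), and $\star=0$ in (c).
Then
\[
 k_i:=\ord_\star(M_{K_i}-M_K)=\ord_\star(H_i-H).
\]

Suppose that the conclusion fails, so that all $k_i$ are finite.
Choose real vectors $\mathbf l,\mathbf r$ such that $\mathbf l^{\sf T}F_i\mathbf r\neq0$ for the leading coefficient $F_i$ of every $H_i-H$ at $\star$.
Put $h:=\mathbf l^{\sf T}H\mathbf r$ and $h_i:=\mathbf l^{\sf T}H_i\mathbf r$, so that $\ord_\star(h_i-h)=k_i$.
We apply Proposition~\ref{prop:witness} as follows.
\begin{itemize}
\item In (a), use the set consisting of all $k_i$ and $1+\min_ik_i$. It has at most $N+1$ elements.
\item In (b), use $\{2,\ldots,k+1\}$. Here $k_i\geq2$ because $G_{wu}$ and $G_{yv}$ are strictly proper.
\item In (c), use $\{0,\ldots,k-1\}$ if $k\geq2$, and the fraction of degree three if $k=1$.
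\end{itemize}
In each case we obtain a fraction $(b,d)$ of degree at most $\nu-\nu_0$ that stabilizes every $h_i$ but not $h$.

Realize $b/d$ with characteristic polynomial $d$, and form the parallel connection
$\ol G:=\ol G_0+(b/d)\,\mathbf r\mathbf l^{\sf T}$.
By~\eqref{eq:char}, this multiplies the characteristic polynomial of the network by $d-bh_i$ when the controller is $K_i$, and by $d-bh$ when it is $K$.
The first $N$ networks are stable and the last is not.
Any hidden modes of this realization of $\ol G$ occur in all the networks, so they are stable, and removing them changes neither conclusion.
Thus $\ol G$ is consistent and has order at most $\nu$, while $(K,\ol G)$ is not stable.
This is a contradiction.
\end{IEEEproof}

Parts (b) and (c) do not involve $N$.
For example, if the gain $M_K(0)$ and the tested gains $M_{K_i}(0)$ are finite and $M_K(0)$ is new, then three additional states defeat any number of trials.

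Part (a) yields the answer to Q1.

\begin{theorem}\label{thm:inf}
Let $\ol G_0$ be consistent with a record $\mathcal K$.
Then $\mathcal K$ certifies $K$ at order $\infty$ if and only if $(K,\ol G_0)$ is stable and $M_K=M_{K_i}$ for some $K_i\in\mathcal K$.
\end{theorem}
\begin{IEEEproof}
Necessity follows from Theorem~\ref{thm:lower}(a).
Conversely, let $M_K=M_{K_i}$.
By~\eqref{eq:net}, the ratio of the characteristic polynomials for $(K,\ol G)$ and $(K_i,\ol G)$ is $\pi_K/\pi_{K_i}$ for every $\ol G$.
Taking $\ol G=\ol G_0$ shows that this ratio has no zero or pole in the closed right half-plane.
Hence $(K,\ol G)$ is stable whenever $(K_i,\ol G)$ is.
\end{IEEEproof}

For $N=1$, this is another description of the set in Proposition~\ref{prop:source}.
For larger $N$, it shows that the trials do not combine: every certified controller owes its safety to a single trial.

\section{Construction of Certifying Records}
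\label{sec:con}

We now show that trials do combine when the order of the environment is bounded, and we complete the answers to Q2 and Q3.
The trials place obstacles at many scales and in alternating directions, so that an environment must spend states to pass each of them.

\subsection{Scalar Test Functions}

Fix integers $D\geq1$ and $k\geq1$, put $E:=4D+6$, and let
\[
 \mathcal I:=(\{0,1\}\times\{1,\ldots,E\})\cup(\{2,\ldots,k\}\times\{1,\ldots,4\}).
\]
For $a>1$, define the test functions
\[
 \mathcal T(a):=\{\pm a^e\psi(s)^l,\ \pm a^e\psi(1/s)^l:(l,e)\in\mathcal I\}.
\]
They belong to $\RH$ and have norm at most $a^E$.
Their number is $6E+16(k-1)$, which is at most $32D+20$ if $k\leq D/2$.

We say that a strictly proper scalar $R\in\RH$ of order at most $D$ \emph{passes} $\mathcal T(a)$ if $1-\tau R$ has no zero in the closed right half-plane for any $\tau\in\mathcal T(a)$.
On the positive real axis, such an $R$ is real and continuous, tends to zero at infinity, and omits $\pm a^{-E}$.
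Therefore
\begin{equation}\label{eq:real}
 |R(s)|<a^{-E}\quad\text{for real }s>0.
\end{equation}
It may still have a tall resonance on the imaginary axis.
The following proposition shows that this requires many poles.

\begin{prop}\label{prop:cluster}
Let $a\to\infty$ along a sequence.
For each $a$, let $R=R_a$ pass $\mathcal T(a)$ and satisfy $\|W^kR\|_\infty\geq1$.
After passing to a subsequence, and possibly replacing every $R(s)$ by $R(1/s)$, there are positive numbers $\omega=\omega_a\to0$ such that $R$ has at least $k+1$ poles within distance $o(\omega)$ of $\jj\omega$.
\end{prop}
\begin{IEEEproof}
We omit the index $a$.
Since $W$ vanishes at $0$ and $\infty$, there is $\omega\in(0,\infty)$ with $|W^kR|\geq1$ at $\jj\omega$.
The substitution $s\mapsto1/s$ preserves $W$, $\mathcal T(a)$, the order, the open right half-plane, and~\eqref{eq:real}.
We may thus assume that $\omega\leq1$; strict properness is not used again.
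Put $\beta:=|\psi(\jj\omega)|\in(0,1)$.
Then $|R(\jj\omega)|\geq\beta^{-k}$, and $\jj\omega$ is not a node.

\emph{Step 1: Scales.}
Let $T$ be the function in~\eqref{eq:T}.
For $(l,e)\in\mathcal I$ with $e<E$, put $\lambda_{l,e}:=a^{-e}\beta^{-l}$.
We have $T(0)=|R(\jj\omega)|>\lambda_{l,e}$.
Lemma~\ref{lem:gain} and~\eqref{eq:real} give $T(\omega)/\lambda_{l,e}\to0$.
For large $a$, there is therefore a least $r_{l,e}\in(0,\omega)$ with $T(r_{l,e})=\lambda_{l,e}$.
By~\eqref{eq:lip}, $r_{l,e}=o(\omega)$.
A larger value of $\lambda$ has a smaller radius, and~\eqref{eq:lip} also gives
\begin{equation}\label{eq:sep}
 \lambda_{l,e}\geq a\lambda_{l',e'}\quad\Longrightarrow\quad r_{l,e}/r_{l',e'}\to0.
\end{equation}

Pass to a subsequence on which the sign of $g$ and the numbers of zeros and poles are constant, and label the nodes.
We may also assume that every direction $(\jj\omega-\zeta)/|\jj\omega-\zeta|$ converges, that every ratio $|\zeta-\jj\omega|/r_{l,e}$ converges in $[0,\infty]$, and that
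\[
 \arg\psi(\jj\omega)=\pi/2-\arctan\omega\ \to\ \vartheta\in[\pi/4,\pi/2].
\]
Say that $\zeta$ is \emph{inside}, \emph{on}, or \emph{outside} the index $(l,e)$ if that ratio tends to zero, to a positive number, or to infinity, respectively.
Call $(l,e)$ \emph{free} if no node is on it.

\emph{Step 2: Free indices.}
Let $(l,e)$ be free, and let $m$ be the number of poles minus the number of zeros inside it.
Near $r_{l,e}$, the function $T$ is a constant multiple of $r^{-m}$.
Since $T>\lambda_{l,e}$ to the left of $r_{l,e}$, we have $m\geq1$.
Taking the limit factor by factor gives
\[
 R(\jj\omega+r_{l,e}z)/\lambda_{l,e}\to\alpha z^{-m}
\]
locally uniformly for $z\neq0$, where
\[
 \alpha=\operatorname{sgn}(g)\prod_{\zeta\ \mathrm{outside}}\lim\left(\frac{\jj\omega-\zeta}{|\jj\omega-\zeta|}\right)^{\sigma_\zeta}.
\]
As $r_{l,e}=o(\omega)$, it follows that
\[
 (a^e\psi^lR)(\jj\omega+r_{l,e}z)\to\alpha\exp(\jj l\vartheta)z^{-m}.
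\]
The functions on the left omit $1$ and $-1$ on $\re z>0$.
By Hurwitz's theorem, so does their nonconstant limit.
If $m\geq2$, the image of this half-plane under the limit misses at most one ray from the origin, which is impossible.
If $m=1$, the image is an open half-plane, and it must be bounded by the real axis.
Hence
\begin{equation}\label{eq:free}
 m=1,\qquad \alpha\exp(\jj l\vartheta)=\pm\jj.
\end{equation}
For a free index, $\alpha$ depends only on the set of inside nodes.
Since $\exp(\jj\vartheta)\neq\pm1$, we obtain the following fact.
\begin{itemize}
\item[(F)] If $(l,e)$ and $(l+1,e')$ are both free, their sets of inside nodes differ.
\end{itemize}

\emph{Step 3: The frequency tends to zero.}
Suppose that $\beta\geq a^{-4}$ along a subsequence.
We may assume that $a^{-t}\leq\beta\leq a^{1-t}$ for a fixed $t\in\{1,2,3,4\}$.
For each $e\in\{1,3,\ldots,4D+1\}$, we have $e+t<E$ and
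\[
 \lambda_{0,e}\geq\lambda_{1,e+t}\geq a\lambda_{0,e+2}.
\]
Some node is neither inside $(0,e)$ nor outside $(1,e+t)$.
Otherwise both indices would be free with the same inside nodes, contrary to (F).
By~\eqref{eq:sep}, that node is inside $(0,e')$ for every larger odd $e'$.
The $2D+1$ values of $e$ thus give $2D+1$ different nodes, which is impossible.
Hence $\beta<a^{-4}$ for large $a$, and $\omega\to0$.

\emph{Step 4: Counting poles.}
Consider the list
\begin{multline*}
 (k,1),\ldots,(k,4),\ \ldots,\ (1,1),\ldots,(1,4),\\
 (0,1),\ldots,(0,E-1).
\end{multline*}
Because $\beta<a^{-4}$, the value of $\lambda$ falls by a factor of at least $a$ at each step.
By~\eqref{eq:sep}, a node that is on one index is outside all earlier ones and inside all later ones.
The sets of inside nodes increase along the list.

Call $l$ \emph{good} if one of its listed indices is free.
Choose such an index, and let $n_l$ be the number of nodes inside it.
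By~\eqref{eq:free}, $n_l$ is odd.
The value $l=0$ is good because $E-1>2D$.
A value that is not good has at least four nodes on its indices.

We prove $n_l\geq2(k-l)+1$ by descending induction over the good values.
For the largest good $l$,
\[
 n_l\geq\max\{1,4(k-l)\}\geq2(k-l)+1.
\]
Let $l<l'$ be consecutive good values.
If $l'=l+1$, then (F) and parity give $n_l\geq n_{l'}+2$.
If $l'\geq l+2$, then
$n_l-n_{l'}\geq4(l'-l-1)\geq2(l'-l)$.
This completes the induction.

Thus $n_0\geq2k+1$.
These nodes lie within distance $o(\omega)$ of $\jj\omega$, and by~\eqref{eq:free} they include one more pole than zeros.
At least $k+1$ of them are poles.
\end{IEEEproof}

\subsection{Small Trials for General Subsystems}

The first consequence needs no assumption on the subsystem.
Let $U_{ij}$ be the $q\times p$ matrix with a one in position $(i,j)$ and zeros elsewhere.

\begin{theorem}\label{thm:upper}
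Let $\nu$ be finite, and put $D:=n+\nu$ and $k:=\lfloor D/2\rfloor$, where $D\geq2$.
For every $\ep>0$, there are $\rho>0$ and a record of at most $1+pq(32D+20)$ stable controllers, each of norm at most $\ep$, that certifies at order $\nu$ every controller
\[
 K=W^k\Delta,\quad \Delta\in\RH,\quad\|\Delta\|_\infty\leq\rho.
\]
\end{theorem}
\begin{IEEEproof}
The poles in Proposition~\ref{prop:cluster} and their conjugates would number at least $2k+2>D$.
Hence there is $a>1$ such that every $R$ passing $\mathcal T(a)$ satisfies $\|W^kR\|_\infty<1$.
Put $\eta:=\ep a^{-E}$.
Let the record consist of $0$ and all $\eta\tau U_{ij}$ with $\tau\in\mathcal T(a)$.

Take a consistent environment of order at most $\nu$.
Let $G_{\rm pre}$ be the transfer matrix from $u$ to $y$ of the network without a controller.
It is strictly proper, and the network realizes it with a Hurwitz matrix of size at most $D$.
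By~\eqref{eq:char}, consistency implies that every entry of $\eta G_{\rm pre}$ passes $\mathcal T(a)$.
Thus $\|W^kG_{\rm pre}\|_\infty<\sqrt{pq}/\eta$, and the small-gain theorem gives the claim with $\rho:=\eta/\sqrt{pq}$.
\end{IEEEproof}

Any environment for which $(0,\ol G)$ is stable passes these trials once $\ep\|G_{\rm pre}\|_\infty<1$.
If $G_{wu}$ and $G_{yv}$ are nonzero, the certified family contains controllers with $M_K\neq G_{wv}$.
For fixed $n$ and $\nu_0$, the order of vanishing that suffices in Theorem~\ref{thm:upper} and the orders required in Theorem~\ref{thm:lower} are all $\nu/2+O(1)$.

\subsection{Exact Limit of Certification}

The additive gap can be closed under the following assumption.

\begin{assum}\label{assum:reg}
The matrix $A$ is Hurwitz and $\Gamma L=0$.
The matrices $G_{wu}(0)$, $G_{yv}(0)$, $\Gamma B$, and $CL$ are square and nonsingular.
\end{assum}

The subsystem~\eqref{eq:ex} is an example.
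Since $A$ is Hurwitz, the locally stabilizing controllers, meaning those for which $(K,0)$ is stable, are given by the Youla parameterization~\cite[Chap.~12]{Zhou1996}
\[
 K(Q):=(I+QG_{yu})^{-1}Q,\quad Q\in\RH.
\]
They satisfy $M_{K(Q)}=G_{wv}+G_{wu}QG_{yv}$.
Under Assumption~\ref{assum:reg}, the only retrofit controller is zero, so every other certified controller is due to the trials.
A record of locally stabilizing controllers always has a consistent environment, namely $\ol G=0$.

\begin{prop}\label{prop:ball}
Let Assumption~\ref{assum:reg} hold, let $2\leq\nu<\infty$, and put $k:=\lfloor\nu/2\rfloor$.
Let $Q_0\in\RH$ have order $n_Q$, let $\rho>0$, and put $D:=\nu+5n+n_Q$.
There is a record of at most $2+pq(32D+20)$ locally stabilizing controllers that certifies at order $\nu$ every controller
\[
 K(Q_0+W^k\Delta),\quad\Delta\in\RH,\quad\|\Delta\|_\infty\leq\rho.
\]
\end{prop}

The new point is that the poles found in Proposition~\ref{prop:cluster} must be supplied by the environment alone.

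\begin{IEEEproof}
Put $\eta:=\rho\sqrt{pq}$.
For $a>1$, let the record consist of $0$, $K(Q_0)$, and all $K(Q_0+\eta\tau U_{ij})$ with $\tau\in\mathcal T(a)$.
Let $\ol G$ be consistent and of order at most $\nu$.
For any rational $Q$, define
\[
 \chi_Q:=\det(sI-\ol A)\det\bigl(I-(G_{wv}+G_{wu}QG_{yv})\ol G\bigr).
\]
For $Q\in\RH$, formula~\eqref{eq:net} shows that $(K(Q),\ol G)$ is stable exactly when $\chi_Q$ has no zero in the closed right half-plane.
Put $M:=M_{K(Q_0)}$ and
\[
 S:=G_{yv}\ol G(I-M\ol G)^{-1}G_{wu}.
\]
This matrix is stable and strictly proper, and its order is at most $D$.
The identity $\det(I-F_1F_2)=\det(I-F_2F_1)$ gives
\begin{equation}\label{eq:chi}
 \chi_Q=\chi_{Q_0}\det\bigl(I-(Q-Q_0)S\bigr).
\end{equation}
Consequently, every entry of $\eta S$ passes $\mathcal T(a)$.

We record two further facts.
First, $X:=G_{wu}^{-1}MG_{yv}^{-1}$ does not depend on $\ol G$, and it is finite at $0$ and at $\infty$ by Assumption~\ref{assum:reg}.
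Taking $Q=Q_0-X$ in~\eqref{eq:chi} yields
\begin{equation}\label{eq:env}
 \det(sI-\ol A)=\chi_{Q_0}\det(I+XS).
\end{equation}
Second, $\ol G(I-M\ol G)^{-1}$ is a transfer matrix of the network with controller $K(Q_0)$.
It becomes polynomial when multiplied by the characteristic polynomial $\pi_{K(Q_0)}\chi_{Q_0}$.
The finite poles of $\chi_{Q_0}$ and of $\chi_{Q_0}S$ therefore lie among the roots of $\pi_{K(Q_0)}$ and the eigenvalues of $A$.
This finite set does not depend on $\ol G$ and does not contain the origin.

We claim that, for some $a$, every entry $R$ of $\eta S$ satisfies $\|W^kR\|_\infty<1$ for every such environment.
If not, Proposition~\ref{prop:cluster} applies to a sequence of entries with $a\to\infty$.
If it calls for the substitution $s\mapsto1/s$, make that substitution in all the functions above.
Then an entry of $S$ has at least $k+1$ poles within distance $o(\omega)$ of $\jj\omega$, where $\omega\to0$.

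The nonzero entries of $S$ have at most $2Dpq$ nodes in total.
Choose a circle centered at $\jj\omega$, with radius in $[\omega/4,\omega/2]$, at distance at least $\omega/(32Dpq)$ from all of them.
By~\eqref{eq:real} and Lemma~\ref{lem:gain}, $S\to0$ uniformly on these circles.
Since $X$ is bounded near the origin, $\det(I+XS)\to1$ uniformly on them.

For large $a$, both $\chi_{Q_0}$ and $\chi_{Q_0}S$ are analytic on the closed disc bounded by the circle.
Hence $\chi_{Q_0}$ has at least $k+1$ zeros in the open disc.
The left side of~\eqref{eq:env} is also analytic there, and by the argument principle it has the same number of zeros.
Thus $\ol A$ has at least $k+1$ eigenvalues in the disc, or in its image under $s\mapsto1/s$.
These lie strictly on one side of the real axis.
Together with their conjugates they give $2k+2>\nu$ eigenvalues, a contradiction.

The claim gives $\|W^kS\|_\infty<\sqrt{pq}/\eta=1/\rho$.
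For $\|\Delta\|_\infty\leq\rho$, the function $\det(I-W^k\Delta S)$ has no zero in the closed right half-plane.
Formula~\eqref{eq:chi} now proves stability.
\end{IEEEproof}

Combining the two directions gives our second main result.
Let $J_k(Q)$ denote the list of the first $k$ moments and the first $k$ Markov parameters of $Q$.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{assum:reg} hold, let $4\leq\nu<\infty$, and put $k:=\lfloor\nu/2\rfloor$.
Let $\mathcal Q$ be a bounded subset of a finite-dimensional subspace of $\RH$.
The following statements are equivalent.
\begin{enumerate}
\item[(i)] Some record of locally stabilizing controllers certifies $K(Q)$ at order $\nu$ for every $Q\in\mathcal Q$.
\item[(ii)] The set $\{J_k(Q):Q\in\mathcal Q\}$ is finite.
\end{enumerate}
If $\mathcal Q$ is infinite, every record as in (i) has at least $(\nu-1)/2$ members.
\end{theorem}
\begin{IEEEproof}
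Let $\{K(Q_1),\ldots,K(Q_N)\}$ satisfy (i).
The zero environment is consistent, so Theorem~\ref{thm:lower} applies with $\nu_0=0$.
By Assumption~\ref{assum:reg},
\begin{align*}
 \ord_0(M_{K(Q)}-M_{K(Q_i)})&=\ord_0(Q-Q_i),\\
 \ord_\infty(M_{K(Q)}-M_{K(Q_i)})&=\ord_\infty(Q-Q_i)+2.
\end{align*}
Each $Q\in\mathcal Q$ therefore shares its first $k$ moments with some $Q_i$, and its first $k$ Markov parameters with some $Q_{i'}$.
So $J_k$ takes at most $N^2$ values on $\mathcal Q$, which proves (ii).
The map $Q\mapsto M_{K(Q)}$ is injective.
If $\mathcal Q$ is infinite, Theorem~\ref{thm:lower}(a) thus forces $\nu\leq2N+1$.

Conversely, assume (ii), and divide $\mathcal Q$ into finitely many classes according to the value of $J_k$.
Choose $Q_0$ in one class.
For every $Q$ in that class, $\Delta:=W^{-k}(Q-Q_0)$ belongs to $\RH$.
These $\Delta$ form a bounded set, because they depend linearly on $Q-Q_0$, which ranges over a bounded subset of a finite-dimensional space.
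Proposition~\ref{prop:ball} gives a record that certifies the class.
The union of these records satisfies (i).
\end{IEEEproof}

Under Assumption~\ref{assum:reg} and for $\nu\geq4$, Theorem~\ref{thm:exact} answers Q2.
The retrofit constraint fixes the whole of $Q$.
A record can release all of it except $2\lfloor\nu/2\rfloor$ matrix coefficients, and no record allows these to vary continuously.
For instance, consider the subsystem~\eqref{eq:ex} and the controllers
\[
 K=t\,\frac{s^m}{(s+1)^{2m}},\quad -1\leq t\leq1,
\]
with a fixed $m\geq2$.
Finitely many locally stabilizing trials can certify this family at order $2m+1$, and no finite number of them can do so at order $2m+2$.

Under the same conditions we also have the answer to Q3.
For fixed $G$ and $Q_0$, the least number of locally stabilizing trials that certify the family in Proposition~\ref{prop:ball} lies between $(\nu-1)/2$ and $32pq\,\nu+O(1)$.

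\section{Conclusion}
\label{sec:conc}

We have studied how much a finite record of stable operation adds to the premise of linear retrofit control.
For environments of unrestricted order, it certifies no untested interconnection transfer matrix.
For environments of order at most $\nu$, a number of trials linear in $\nu$ certifies an infinite-dimensional family.
Under Assumption~\ref{assum:reg} and for $\nu\geq4$, exactly $\lfloor\nu/2\rfloor$ moments and as many Markov parameters remain constrained.

Several quantitative questions are left open.
The constants in the number of trials do not match, and without Assumption~\ref{assum:reg} our necessary and sufficient orders of vanishing differ by an additive constant.
The gain ratio $a$ comes from a compactness argument, and the trials in Proposition~\ref{prop:ball} have high gain.
An explicit bound on $a$ would be needed to turn either construction into a commissioning procedure.

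\end{document}
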